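# Planar elliptic PDE learning is data-efficient at any contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of a uniformly elliptic PDE can be learned from polylogarithmically many input-output pairs, but the known guarantees deteriorate as the contrast of the coefficient grows. We prove that in two dimensions no bound on the contrast is needed. For every symmetric coefficient $A\succeq \mathrm{Id}$, however large, anisotropic, or oscillatory, $\mathcal O(\log^{16}(1/\epsilon))$ pairs recorded to $\mathcal O(\log(1/\epsilon))$ digits determine the solution operator to accuracy $\epsilon$, with absolute constants. The usual low-rank structure on well-separated domains fails in this generality. We show that every planar medium has a hierarchical structure of its own, which can be built from a random spanning tree and exploited without knowing the medium.

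*operator learning | sample complexity | high contrast | planar networks*

Fractured rock, fiber composites, and printed circuits have conductivities that vary over many orders of magnitude. Their response is governed by thin channels that are hard to image and expensive to resolve. For such media it is attractive to skip the coefficient and learn the map from sources to solutions directly from experiments.

Boullé, Halikias, and Townsend (1) proved that remarkably few experiments are needed when the equation is uniformly elliptic. Their argument uses the fact that distant regions interact through a small number of modes (2). Channels undermine this mechanism, because they carry detailed information over long distances. It is therefore natural to ask whether data-efficiency comes from diffusion itself or only from a bound on the contrast. In this paper, we show that in the plane it comes from diffusion itself.

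An example shows the difficulty. Give the unit disk radial conductivity $1$ and angular conductivity $\kappa$. As $\kappa\to\infty$, the Green's function tends to $-(2\pi)^{-1}\log\max(|x|,|y|)$. This kernel has a kink along $|x|=|y|$, so its singular values decay only algebraically on two distant boxes that cover the same radii. It is still compressible, but with respect to annuli. In a general medium the channels branch and wind at all scales, and it is not clear that any suitable partition exists.

Let $\Omega\subset(0,1)^2$ be an open set whose complement in $\mathbb R^2$ is connected. We study

$$-\nabla\cdot(A(x)\nabla u)=f,\qquad u\in H^1_0(\Omega),\qquad A(x)\succeq \mathrm{Id}, \tag{1}$$

where $A$ is symmetric and measurable. The contrast $\kappa=\|A\|_{L^\infty}$ is finite, but arbitrary and unknown. Extending solutions by zero, we regard the solution operator $\mathscr F:f\mapsto u$ as an operator on $L^2((0,1)^2)$.

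Earlier work treats $\kappa$ as a constant. In three dimensions, an algebraic sample bound (3) was improved to about $\log^5(1/\epsilon)$ in (1). Schäfer and Owhadi (4) obtained $\mathcal O(\log^{d+1}(1/\epsilon))$ in dimension $d$. The constants in these results depend on $\kappa$, and the rank estimate of (2) grows like $\kappa^{d/2}$ (5). Contrast-independent approximation is known in a coefficient-dependent flux norm (5), and for coefficients that are constant on the cells of a fixed partition (6). Hierarchical matrices can be recovered stably once their partition is given (7). For the full class in Eq. 1, the only contrast-independent sample bounds in $L^2$ that we know of are algebraic in $1/\epsilon$, such as the one given by the randomized SVD (8). Our main result makes the dependence polylogarithmic.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. For every sufficiently small $\epsilon>0$, there is a randomized algorithm that chooses $\mathcal O(\log^{16}(1/\epsilon))$ forcing terms $f_j$, receives arbitrary functions $u_j$ with $\|u_j-\mathscr Ff_j\|_{L^2}\le\epsilon^\gamma\|f_j\|_{L^2}$, and returns $\tilde{\mathscr F}$ such that*

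$$\|\mathscr F-\tilde{\mathscr F}\|_{\mathrm{HS}}\le\epsilon$$

*with probability at least $1-\epsilon$. The algorithm, the constants, and the threshold for $\epsilon$ are independent of $A$ and $\Omega$.*

Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. Neither the number of experiments nor their precision depends on the contrast or on the length scales of the medium. The bound also contains no factor measuring the quality of the training data. The condition $A\succeq\mathrm{Id}$ fixes the units of the error. Since $\|\mathscr F\|_{\mathrm{HS}}\ge c_\Omega/\kappa$, a relative error $\epsilon$ on a fixed domain costs $\mathcal O(\log^{16}(\kappa/\epsilon))$ pairs.

Theorem 1 rests on a result about resistor networks that has no ellipticity assumption at all.

**Theorem 2.** *Let $0<\delta<1/2$. Let $G$ be the Green's matrix of any grounded planar resistor network on any $n\ge2$ of its vertices, scaled so that $G_{ii}\le1$. From $\mathcal O(\log^{16}(n/\delta))$ products $Gx$, each accurate to $\delta n^{-C}\|x\|_2$, one can compute, with probability at least $1-\delta$, a matrix $\tilde G$ with $\|G-\tilde G\|_{\mathrm F}\le\delta$. This matrix can be stored and applied to a vector at cost $\mathcal O(n\log^{14}(n/\delta))$. All constants are absolute.*

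The size of the network, its conductances, and the positions of the $n$ vertices are arbitrary and unknown. In this sense, every planar network admits a fast multipole method.

The proofs are in the Supporting Information, and their core has two parts. First, disjoint paths of a random spanning tree are weakly coupled: apart from logarithmically many modes, the potential on one has correlation at most $1/2$ with the potential on the other. This follows from the transfer-current theorem (9), whatever the conductances. Second, in a planar graph one can remove a few vertices so that many pairs of points are separated by many nested barriers, each made of a few tree paths. We prove this with a crossing argument of the kind used for separators in (10, 11). Separating by tree paths goes back to Lipton and Tarjan (12). Each barrier then halves all but a few modes. The barriers thus play the role of the nested boxes in (2), while following the channels of the medium.

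The tree is used only in the analysis. The algorithm looks in a Gaussian sketch for small groups of rows that are linearly dependent up to a sparse correction, eliminates the redundant rows, and repeats. This is a form of strong skeletonization (13, 14) in which the clusters are found from the data.

In summary, planarity can replace uniform ellipticity as the reason for data-efficiency. Theorem 2 is false without planarity, since the Green's matrices of complete graphs fill a ball of radius $n^{-C}$ among symmetric matrices. This agrees with homogenization theory, where limits of equicoercive diffusions remain local in the plane (15), while three-dimensional diffusions can converge to general nonlocal forms (16). Our result is asymptotic, and we have not optimized the exponent $16$. The forcing terms are chosen in $\mathcal O(\log(1/\epsilon))$ adaptive rounds, and the search for clusters takes quasi-polynomial time. We do not obtain a polynomial-time algorithm.

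---

# Supporting Information Text

Section 1 proves that planar Green's matrices have balanced low-rank cuts. Section 2 turns this into a recovery algorithm and proves Theorem 2. Section 3 passes from networks to PDEs and proves Theorem 1. The letter $C$ denotes absolute constants, $[n]=\{1,\dots,n\}$, and $M_{I,J}$ is the submatrix of $M$ with rows $I$ and columns $J$.

## 1. Low-rank structure of planar Green's functions

A *planar network* is a finite connected planar graph with conductances $c_e>0$ and a grounded vertex $o$. Let $\mathcal H$ be the space of functions on the vertices that vanish at $o$, with inner product

$$\langle u,v\rangle=\sum_{e=xy}c_e\,(u(x)-u(y))(v(x)-v(y)).$$

Define $g_x\in\mathcal H$ by $\langle g_x,u\rangle=u(x)$. The Green's function is $g(x,y)=\langle g_x,g_y\rangle$. For an edge $e=xy$, set $b_e=\sqrt{c_e}\,(g_x-g_y)$, so that $\langle u,v\rangle=\sum_e\langle u,b_e\rangle\langle v,b_e\rangle$.

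For a vertex set $U$, let $P_U$ be the orthogonal projector onto the span of $\{g_x:x\in U\}$. For an edge set $F$, let $P_F$ be the orthogonal projector onto the span of $\{b_e:e\in F\}$. We use the Markov property

$$\langle g_x,g_y\rangle=\langle g_x,P_Ug_y\rangle\quad\text{if every path from $x$ to $y$ meets $U$.} \tag{2}$$

To see this, note that $(\mathrm{Id}-P_U)g_y$ represents evaluation at $y$ on the functions that vanish on $U$. That space splits orthogonally over the components of the complement of $U$, so $(\mathrm{Id}-P_U)g_y$ vanishes at $x$.

**Definition 3** (Planar Green's matrix). *A planar Green's matrix is a matrix $G=(g(p_i,p_j))_{i,j\le n}$, where $p_1,\dots,p_n$ are vertices of a planar network, not necessarily distinct.*

This class is closed under taking principal submatrices and positive multiples.

**Theorem 4** (Balanced low-rank cuts). *Let $G$ be a planar Green's matrix of size $n\ge2$ with $G_{ii}\le1$. Let $0<\delta<1/2$, $0<\beta\le1/100$, and $t=\lceil\log_2(n/\delta)\rceil$. There is a partition $[n]=I\cup J\cup B$ with*

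$$|I|,|J|\ge n/100,\qquad |B|\le\beta n,$$

*such that $G_{I,J}$ is entrywise within $\delta$ of a matrix of rank at most $Ct^7/\beta^2$.*

**A. Reduction to a network of polynomial size.** The following lemma is a weak form of a theorem of Li and Schild (17). We include a short version of their martingale argument.

**Lemma 5** (Size reduction). *For $G$ and $\delta$ as in Theorem 4, there is a simple planar network of maximum degree three, with $3\le N\le C(n/\delta)^2$ vertices, that has a Green's matrix $G'$ satisfying $\|G-G'\|_{\mathrm F}\le\delta/2$.*

*Proof.* We modify the network one edge at a time, allowing loops and parallel edges, and write $G'$ for the current Green's matrix. Set $y_e=(b_e(p_i))_i\in\mathbb R^n$ and $\ell_e=\|b_e\|^2\in[0,1]$. Then $G'=\sum_ey_ey_e^\top$. By the Sherman–Morrison formula, multiplying $c_e$ by $1+s$ changes $G'$ by

$$-\frac{s}{1+s\ell_e}\,y_ey_e^\top .$$

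As $s$ runs from $-1$ (deletion) to $\infty$ (contraction), the scalar factor runs from $1/(1-\ell_e)$ to $-1/\ell_e$. Put $\theta_e=1/\max(\ell_e,1-\ell_e)\le2$. Both changes $\pm\theta_ey_ey_e^\top$ can be realized, and at least one of them removes $e$. Planarity is preserved. So is connectedness, because deletion is used only when $\ell_e\le1/2$, while a bridge has $\ell_e=1$.

Let $k_0=\lceil10^3n^2/\delta^2\rceil$. While the network has $k>k_0$ edges and $\|G-G'\|_{\mathrm F}\le\delta/4$, take the edge with the smallest $\|y_e\|_2$ and apply one of the two changes with equal probability. Since $\operatorname{tr}G'\le2n$, the step has Frobenius norm at most $4n/k$. The expected number of steps at each value of $k$ is at most two. The increments form a martingale difference sequence, so at termination

$$\mathbb E\|G-G'\|_{\mathrm F}^2\le\sum_{k>k_0}\frac{32n^2}{k^2}<\frac{\delta^2}{16}.$$

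Hence some outcome has error at most $\delta/4$ and at most $k_0$ edges.

Now remove loops and merge parallel edges. Replace each vertex of degree greater than three by a path whose vertices take the incident edges, one each, in cyclic order. If these paths have large enough conductances, $G'$ changes by at most $\delta/4$. Add pendant vertices if needed to ensure $N\ge3$. ∎

For the rest of this section we work in the network of Lemma 5, so $\log N\le Ct$.

**B. A spanning tree with weakly coupled paths.** Draw a spanning tree $T$ with probability proportional to $\prod_{e\in T}c_e$. The transfer-current theorem (9; see 18, Chap. 4, for weighted graphs) states that for every edge set $F$,

$$\pi(F):=\mathbb P(F\subset T)=\det(\langle b_e,b_f\rangle)_{e,f\in F}. \tag{3}$$

**Lemma 6** (Weak coupling). *For every integer $m\ge1$, there is a spanning tree $T$ such that*

$$\|P_FP_{F'}\|_{\mathrm{HS}}^2\le4m\log N$$

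*whenever $F$ and $F'$ are disjoint edge sets, each a union of at most $m$ paths of $T$.*

*Proof.* Let $\mathcal E$ be the family of edge sets that are unions of at most $m$ paths. A path in a tree is determined by its endpoints, so every spanning tree contains at most $N^{2m}$ members of $\mathcal E$. Thus $\sum_{F\in\mathcal E}\pi(F)\le N^{2m}$. Summing over the disjoint pairs $F,F'\in\mathcal E$ contained in the random tree gives

$$\mathbb E\sum_{F,F'\subset T}\frac{\pi(F)\pi(F')}{\pi(F\cup F')}\le\sum_{F,F'\in\mathcal E}\pi(F)\pi(F')\le N^{4m}.$$

Choose a tree for which the sum, and hence each of its terms, is at most $N^{4m}$. Let $\sigma_i$ be the singular values of $P_FP_{F'}$. By Eq. 3 and the Schur complement formula,

$$\frac{\pi(F\cup F')}{\pi(F)\pi(F')}=\prod_i(1-\sigma_i^2)\le\exp\Big(-\sum_i\sigma_i^2\Big).$$

The left side is at least $N^{-4m}$, which proves the claim. ∎

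**C. Creating distance by removing a few vertices.** Extend the network to a plane triangulation $\Delta$ on the same vertices. The added edges carry no current. Fix a spanning tree $T$ of the network.

For a vertex set $Z$, let $d_Z(x,y)$ be the least number of edges outside $T$ on a path of $\Delta$ that joins $x$ to $y$ and avoids $Z$. Set $d_Z(x,y)=\infty$ if there is no such path, in particular if $x$ or $y$ lies in $Z$. The function $d_Z$ satisfies the triangle inequality.

**Lemma 7** (Many distant pairs). *For every integer $D\ge1$, there is a set $Z$ with $|Z|\le360D^2\log N$ such that $d_Z(p_i,p_j)\ge D$ for at least $n^2/20$ ordered pairs $(i,j)$.*

*Proof.* A *chain* is a sequence of $D$ paths of $T$, possibly single vertices, in which the end of each path is equal or adjacent in $\Delta$ to the start of the next. There are at most $N^{2D}$ chains. Let $a_Z(i,j)$ count the chains from $p_i$ to $p_j$ that avoid $Z$. It is positive exactly when $d_Z(p_i,p_j)<D$. Define

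$$\Phi(Z)=\frac1{n^2}\sum_{i,j}\log(1+a_Z(i,j)),\qquad 0\le\Phi(Z)\le3D\log N.$$

Suppose that $a_Z(i,j)>0$ for at least $19/20$ of the pairs. We show that adding one vertex to $Z$ lowers $\Phi$ by at least $1/(120D)$. Starting from $Z=\emptyset$, this proves the lemma.

Define a random chain $\Gamma$ by choosing $(i,j)$ uniformly and then choosing uniformly among the chains from $p_i$ to $p_j$ that avoid $Z$. Put $\Gamma=\emptyset$ if there is none.

Draw five independent uniform indices, and draw a chain in this way for each of their ten pairs. With probability at least $1/2$, all ten chains are nonempty. They then define a continuous map of $K_5$ into the plane. By the van Kampen–Flores theorem (19), any such map sends some two nonadjacent edges to intersecting curves. The corresponding chains share a vertex, because $\Delta$ is a plane graph. There are $15$ pairs of nonadjacent edges, and each yields two independent copies $\Gamma,\Gamma'$ of the random chain. Therefore

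$$\mathbb P(\Gamma\cap\Gamma'\neq\emptyset)\ge1/30.$$

Root $T$, and call the vertex of a tree path nearest the root its *top*. If two tree paths share a vertex, both tops are ancestors of that vertex, so the lower top lies on both paths. A chain has at most $D$ tops. By independence,

$$1/30\le2D\max_z\mathbb P(z\in\Gamma).$$

Add a maximizing vertex $z$ to $Z$. If this destroys a fraction $\varphi$ of $a\ge1$ chains, then $\log(1+a)$ drops by at least $\varphi a/(1+a)\ge\varphi/2$. Averaging over $(i,j)$ shows that $\Phi$ drops by at least $\mathbb P(z\in\Gamma)/2\ge1/(120D)$. ∎

**D. Nested barriers.** We now combine the three lemmas.

*Proof of Theorem 4.* Set

$$D=\lceil2t(t+2)/\beta\rceil+1,\qquad m=3\lceil360D^2\log N\rceil+1\le Ct^5/\beta^2.$$

Choose $T$ by Lemma 6 with parameter $2m$, and then choose $Z$ by Lemma 7. Call the components of $T-Z$ and the single vertices of $Z$ *pieces*. Since $T$ has maximum degree three, there are at most $3|Z|+1\le m$ pieces.

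*Step 1: the partition.* We use ball growing (20). Each index $i$ with $p_i\in Z$ forms a group by itself. While other indices remain, pick one of them, $i$, and let $R_k$ be the set of remaining $j$ with $d_Z(p_i,p_j)\le k(t+2)$. Take the least $k\ge0$ with $|R_{k+1}|\le(1+\beta)|R_k|$. Make $R_k$ a group, put $R_{k+1}\setminus R_k$ into $B$, and remove $R_{k+1}$.

Then $|B|\le\beta n$, and different groups are at $d_Z$-distance greater than $t+2$. Since $(1+\beta)^k\le n$, we have $k\le t/\beta$, so each group $R_k$ has diameter less than $D$. By Lemma 7, every group has at most $\sqrt{0.95}\,n<0.975n$ elements.

Add groups to $I$ in decreasing order of size until $|I|\ge n/100$, and let $J$ be the union of the other groups. Then $|I|\le0.975n$, so $|J|\ge n/100$.

*Step 2: the barriers.* For $x\notin Z$, let $\chi(x)=\min_{i\in I}d_Z(p_i,x)\in[0,\infty]$. This function is constant on each component of $T-Z$ and changes by at most one along each edge of $\Delta-Z$. Fix $1\le k\le t+2$ and put $V_k=Z\cup\{\chi=k\}$. We construct a set $U_k$ with $Z\subset U_k\subset V_k$ such that:

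- $U_k$ meets every path from $\{\chi<k\}$ to $\{\chi>k\}$;
- $U_k\setminus Z$ is a union of at most $2m$ paths of $T$.

Call the components of $\Delta-V_k$ *islands*. Each island is a union of pieces and lies entirely in $\{\chi<k\}$ or in $\{\chi>k\}$.

Different islands lie in different faces of the induced plane graph $\Delta[V_k]$. Indeed, a curve inside a face passes from one triangle of $\Delta$ to another only if the two share a vertex outside $V_k$, and the vertices of a triangle are mutually adjacent.

Call an edge of $\Delta[V_k]$ a *link* if it is not an edge of $T-Z$. Delete links one at a time, for as long as the islands remain in different faces. Every surviving link then borders two different faces, each containing an island.

If any link survives, the boundary of every face contains a cycle and hence a link. So the number of faces equals the number of islands. Let $m'$ be the number of pieces in $V_k$. There are $|V_k|-m'$ edges that are not links, so Euler's formula gives

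$$\#\text{links}\le m'+\#\text{islands}\le m.$$

Next, repeatedly delete vertices of degree at most one, which merges no faces. What remains of each piece is empty or a subtree whose leaves are endpoints of links. These subtrees are unions of at most $2m$ paths in total. Let $U_k$ consist of the remaining vertices together with $Z$. A path between different islands must leave a face, so it meets $U_k$.

*Step 3: the rank.* Let $F_k$ be the edge set of the paths forming $U_k\setminus Z$. The sets $F_k$ are disjoint, since they lie on different levels of $\chi$. The range of $P_{U_k}$ is spanned by the range of $P_{F_k}$, one vector $g_x$ for each path, and the vectors $g_z$ with $z\in Z$. Hence $P_{U_k}-P_{F_k}$ has rank at most $3m$.

By Lemma 6, at most $32m\log N$ singular values of $P_{F_k}P_{F_{k+1}}$ exceed $1/2$. Consequently,

$$P_{U_k}P_{U_{k+1}}=H_k+H_k',\qquad\|H_k\|_2\le\tfrac12,\qquad\operatorname{rank}H_k'\le32m\log N+6m. \tag{4}$$

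Let $i\in I$ and $j\in J$. The set $U_1$ meets every path from $p_i$ to $p_j$, and $U_{k+1}$ meets every path from $U_k$ to $p_j$. By Eq. 2, $g(p_i,p_j)=\langle g_{p_i},P_{U_1}g_{p_j}\rangle$ and $P_{U_k}g_{p_j}=P_{U_k}P_{U_{k+1}}g_{p_j}$. Therefore

$$G'_{ij}=\Big\langle g_{p_i},\ \prod_{k=1}^{t+1}(P_{U_k}P_{U_{k+1}})\,g_{p_j}\Big\rangle .$$

By Eq. 4, the product equals $H_1\cdots H_{t+1}$ plus an operator of rank at most $Ctm\log N\le Ct^7/\beta^2$. Since $\|g_{p_i}\|\|g_{p_j}\|\le2$, the first term contributes at most $2^{-t}\le\delta/2$ to each entry. Lemma 5 accounts for the other $\delta/2$. ∎

## 2. Recovery of planar Green's matrices from matrix-vector products

**A. Local dependencies between rows.** The cuts of Theorem 4 depend on the unknown network. We extract a consequence that can be tested on a sketch.

**Definition 8** (Peelable matrix). *Let $K\ge L\ge4$ be integers and $\eta>0$. A symmetric matrix $M\in\mathbb R^{n\times n}$ is $(K,L,\eta)$-peelable if the following holds whenever $R\subset S\subset[n]$, $|S|>K$, and $|R|\ge|S|/L$. There are a nonempty cluster $X\subset R$ with $|X|\le K$ and a skeleton $X'\subset X$ with $|X'|\le|X|/L$ such that every $i\in X\setminus X'$ satisfies*

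$$\Big\|M_{i,S}-\sum_{j\in X'}q_{ij}M_{j,S}-w_i\Big\|_2\le\eta \tag{5}$$

*for some $|q_{ij}|\le1$ and some row vector $w_i$ with at most $K$ nonzero entries.*

**Proposition 9** (Planar matrices are peelable). *Let $G,\delta,t$ be as in Theorem 4, with $t\ge4$. Let $M$ be symmetric, with $|M_{ij}-G_{ij}|\le\delta$ for $i\ne j$. Then $M$ is $(K,t,2n^2\delta)$-peelable with $K=Ct^{14}$.*

*Proof.* Put $(R_0,S_0)=(R,S)$ and $\beta=1/(400t^2)$. While $|S_k|>K$, apply Theorem 4 to $G_{S_k,S_k}$ to obtain $S_k=I\cup J\cup B$. Of the two pairs

$$(R_k\cap I,\ I\cup B)\qquad\text{and}\qquad(R_k\cap J,\ J\cup B),$$

let $(R_{k+1},S_{k+1})$ be the one with the larger ratio of cardinalities. Then

$$\frac{|R_{k+1}|}{|S_{k+1}|}\ge\frac{|R_k|-|B|}{|S_k|+|B|}\ge\frac{|R_k|}{|S_k|}-2\beta,\qquad 0.01\le\frac{|S_{k+1}|}{|S_k|}\le0.99 .$$

The process stops within $100t$ steps, so the ratio stays at least $1/(2t)$. The final pair $(X,X^+)$ satisfies $X\subset R\cap X^+$, $|X^+|\le K$, and $|X|\ge K/(200t)$.

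The set $S\setminus X^+$ is the disjoint union of the discarded sides, and $X$ lies on the opposite side of each cut. Hence $M_{X,S\setminus X^+}$ is entrywise within $2\delta$ of a matrix $H$ of rank $r\le100t\cdot Ct^7/\beta^2\le Ct^{12}$. If the constant in $K$ is large enough, then $r\le|X|/t$.

Let $X'$ index $r$ rows of $H$ that span the largest volume. By Cramer's rule, every other row of $H$ is a combination of these with coefficients $|q_{ij}|\le1$. Choose $w_i$ to cancel the entries in the columns $X^+$. Each remaining entry of the vector in Eq. 5 is at most $2(r+1)\delta\le2n\delta$ in absolute value. ∎

**B. Peeling without a known partition.** Algorithm 1 tests Eq. 5 on a Gaussian sketch and keeps only the skeletons and the rows left unclustered.

---

**Algorithm 1** Recovery of a peelable matrix.

**Input:** Noisy products with $M$, parameters $K,L,\eta$.

1. Set $S_0=[n]$, $\ell=0$, and $k=\lceil CK\log n\rceil$.
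2. While $S=S_\ell$ has more than $K$ elements:
   - Draw $\Xi\in\mathbb R^{S\times k}$ with independent $\mathcal N(0,1/k)$ entries, and use $k$ products to record $Y\approx M_{S,S}\Xi$.
   - Set $R=S$. While $|R|\ge|S|/L$, find $X,X',q_{ij},w_i$ as in Definition 8, with Eq. 5 replaced by the test below, and remove $X$ from $R$:
   $$\Big\|Y_i-\sum_{j\in X'}q_{ij}Y_j-w_i\Xi\Big\|_2\le4n\eta.$$
   - Let $S_{\ell+1}$ consist of $R$ and all the skeletons just found, and increase $\ell$ by one.
3. Read off the remaining block $M_{S_\ell,S_\ell}$ using at most $K$ coordinate vectors.
4. Return $\tilde M=\tilde M_0$, assembled by Eq. 6.

---

Each search enumerates $n^{\mathcal O(K)}$ choices of supports and solves least-squares problems with box constraints.

**Proposition 10** (Stable recovery). *Let $M$ be $(K,L,\eta)$-peelable with $n\ge2$, and put $\tau=\log K/\log L$. Suppose each product $Mx$ is returned with error at most $\eta\|x\|_2$. With probability at least $1-e^{-K}$, Algorithm 1 uses $\mathcal O(K\log^2n)$ products and returns $\tilde M$ with*

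$$\|M-\tilde M\|_{\mathrm F}\le8n^{2+4\tau}\eta .$$

*The matrix $\tilde M$ can be stored and applied at cost $\mathcal O(Kn)$.*

*Proof.* The case $n\le K$ is immediate, so let $n>K$. Fix a level. There are at most $n^{2K}$ subspaces spanned by $K$ rows of $M_{S,S}$ and $K$ coordinate vectors. On each of them, the inequalities

$$\tfrac12\|v\|_2\le\|v\Xi\|_2\le2\|v\|_2$$

fail with probability at most $2e^{-k/C}$, by the standard bounds on the extreme singular values of a Gaussian matrix. By a union bound, with probability at least $1-e^{-K}$ they hold on all these subspaces at all levels. We assume this event.

Applying the upper bound to coordinate vectors gives $\|\Xi\|_{\mathrm F}\le2\sqrt n$, so $\|Y-M_{S,S}\Xi\|_{\mathrm F}\le2\sqrt n\,\eta$. The noise therefore contributes at most $\sqrt K\cdot2\sqrt n\,\eta\le2n\eta$ to any tested residual. Every relation satisfying Eq. 5 passes the test, so each search succeeds. Conversely, every accepted relation satisfies Eq. 5 with $12n\eta$ in place of $\eta$.

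The clusters at one level are disjoint, so $|S_{\ell+1}|\le2|S_\ell|/L\le|S_\ell|/\sqrt L$. If there are $s$ levels, then $L<|S_{s-1}|\le nL^{-(s-1)/2}$. Hence $s\le2\log n/\log L$, which gives the number of products and the bound $K^{2s}\le n^{4\tau}$.

Let $M_\ell$ be $M$ with all entries outside $S_\ell\times S_\ell$ set to zero. Define $n\times n$ matrices $Q_\ell$ and $W_\ell$ row by row. For $i\in S_\ell\setminus S_{\ell+1}$, their $i$th rows are $(q_{ij})_j$ and $w_i$. For $i\in S_{\ell+1}$, the $i$th row of $Q_\ell$ is the $i$th coordinate vector. All other rows vanish. Then

$$M_\ell=Q_\ell M_\ell+W_\ell+E_\ell,\qquad\|E_\ell\|_{\mathrm F}\le12n^{3/2}\eta .$$

Substitute the transpose of this identity into its right side. Since the nonzero columns of $Q_\ell$ lie in $S_{\ell+1}$, we obtain

$$M_\ell=Q_\ell M_{\ell+1}Q_\ell^\top+Q_\ell(W_\ell+E_\ell)^\top+W_\ell+E_\ell .$$

Accordingly, starting from the measured block $\tilde M_s$, define

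$$\tilde M_\ell=Q_\ell\tilde M_{\ell+1}Q_\ell^\top+Q_\ell W_\ell^\top+W_\ell . \tag{6}$$

Up to a permutation, $Q_\ell$ is block diagonal, with blocks of size at most $K$ and entries bounded by one. Thus $\|Q_\ell\|_2\le K$, and the errors $e_\ell=\|M_\ell-\tilde M_\ell\|_{\mathrm F}$ satisfy

$$e_s\le\sqrt K\,\eta,\qquad e_\ell\le K^2e_{\ell+1}+24Kn^{3/2}\eta .$$

This yields $e_0\le8n^{3/2}K^{2s}\eta$. Finally, $Q_\ell$ and $W_\ell$ each have at most $K|S_\ell|$ nonzero entries, and $\sum_\ell|S_\ell|\le2n$. ∎

*Proof of Theorem 2.* For $K=Ct^{14}$ and $L=t\ge4$, the exponent $\tau$ is at most an absolute constant $\tau_0$. Apply Proposition 9 to $M=G$ with $\delta n^{-4-4\tau_0}/16$ in place of $\delta$, and then apply Proposition 10. The failure probability is at most $e^{-K}\le\delta$. ∎

## 3. Recovery of the solution operator

**A. Discretization by random sensors.** We write $(\cdot,\cdot)$ for the $L^2$ inner product. Let $\mathscr F_0$ be the inverse Dirichlet Laplacian on the unit square, and let $\Pi_h$ denote averaging over dyadic squares of side $h$. The variational principle gives $0\preceq\mathscr F\preceq\mathscr F_0$.

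**Lemma 11** (Contrast-free regularity). *If $0\preceq\mathscr G\preceq2\mathscr F_0$, then*

$$\|\mathscr G-\Pi_h\mathscr G\Pi_h\|_{\mathrm{HS}}^2\le Ch,$$

*and $(1_\omega,\mathscr G1_\omega)\le Ch^{7/2}$ for every dyadic square $\omega$ of side $h$.*

*Proof.* Write $\mathscr G=\mathscr F_0^{1/2}\mathscr B\mathscr F_0^{1/2}$ with $\|\mathscr B\|_2\le2$. The Poincaré inequality gives $\|(\mathrm{Id}-\Pi_h)\mathscr G\|_2\le Ch$. By the min-max principle, the $j$th eigenvalue of $\mathscr G$ is at most $C/j$. Hence

$$\|(\mathrm{Id}-\Pi_h)\mathscr G\|_{\mathrm{HS}}^2\le C\sum_j\min(h^2,j^{-2})\le Ch,$$

and the first claim follows by symmetry. The second follows from the embedding $H_0^1\subset L^8$, which gives $(1_\omega,\mathscr F_01_\omega)\le C\|1_\omega\|_{L^{8/7}}^2$. ∎

Let $\omega_1,\dots,\omega_n$ be the dyadic squares of side $h$, so that $n=h^{-2}$. In each $\omega_i$, choose a dyadic square $\omega_i'$ of side $\rho<h$, uniformly and independently. Set

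$$\phi_i=\rho^{-2}1_{\omega_i'},\qquad M_{ij}=(\phi_i,\mathscr F\phi_j).$$

For a matrix $H$, let $\mathscr T(H)$ be the operator whose kernel equals $H_{ij}$ on $\omega_i\times\omega_j$ for $i\ne j$, and vanishes on the diagonal blocks. Then $\|\mathscr T(H)\|_{\mathrm{HS}}\le\|H\|_{\mathrm F}$.

For $i\neq j$, the mean of $M_{ij}$ is the value of the kernel of $\Pi_h\mathscr F\Pi_h$ on $\omega_i\times\omega_j$. By Jensen's inequality,

$$h^4\sum_{i\ne j}\operatorname{Var}M_{ij}\le\|\mathscr F-\Pi_h\mathscr F\Pi_h\|_{\mathrm{HS}}^2.$$

By the second claim of Lemma 11, the diagonal blocks of $\Pi_h\mathscr F\Pi_h$ have total squared norm at most $Cnh^3=Ch$. Combining these facts with the first claim gives

$$\mathbb E\|\mathscr F-\mathscr T(M)\|_{\mathrm{HS}}^2\le Ch. \tag{7}$$

**B. Comparison with a planar network.** The network constructed here may be arbitrarily large. It appears only in the analysis.

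**Proposition 12** (Sensors see a planar network). *With probability at least $1-Cn^2\rho^{1/2}$, there is a planar Green's matrix $G$ such that $G_{ii}\le72n\rho^{-3}$ for all $i$, and $|M_{ij}-G_{ij}|\le3\rho^{1/4}$ for $i\ne j$.*

*Proof. Step 1: scalar coefficients.* We use the approximation of anisotropic media by isotropic ones, due to Marino and Spagnolo (21). Extend $A$ by the identity outside $\Omega$. Its dyadic averages converge to it boundedly almost everywhere, so the corresponding solutions converge.

On a square where the averaged coefficient has eigenvalues $1\le\lambda_1\le\lambda_2$, alternate layers of equal width, normal to the first eigenvector, with the scalar values

$$\lambda_2\pm(\lambda_2^2-\lambda_1\lambda_2)^{1/2}.$$

These values are at least $1/2$, and they have harmonic mean $\lambda_1$ and arithmetic mean $\lambda_2$. By the lamination formula and the locality of $G$-convergence (22, Chap. 1), as the layers shrink the solutions converge weakly to those of the averaged coefficient. Thus any finite set of pairings $(\phi,\mathscr F\phi')$ can be approximated arbitrarily well using a bounded scalar coefficient $a\ge1/2$.

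*Step 2: finite elements.* Take a dyadic grid of spacing $\varsigma\le\rho/4$ on the unit square, cut each grid square along a diagonal, and let $\psi_p$ be the hat functions. Ground all vertices of the closed triangles that meet $\mathbb R^2\setminus\Omega$. The hat functions of the other vertices lie in $H_0^1(\Omega)$, and the Galerkin solutions for $a$ converge as $\varsigma\to0$.

The Galerkin energy is that of a network on the horizontal and vertical grid edges, with conductances at least $1/2$. Since the complement of $\Omega$ is connected, the grounded vertices form a connected set in the triangulation. Contracting them to a vertex $o$ therefore gives a planar network.

The Galerkin solution operator $\mathscr G$ has kernel $\sum_{p,q}g(p,q)\psi_p(x)\psi_q(y)$ and satisfies $0\preceq\mathscr G\preceq2\mathscr F_0$. Put $M'_{ij}=(\phi_i,\mathscr G\phi_j)$. Choose $a$ and $\varsigma$ so that $|M'_{ij}-M_{ij}|\le\rho$ for all of the finitely many possible sensor positions.

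*Step 3: point sensors.* Independently for each $i$, choose a grid vertex $p_i$, equal to $p$ with probability $(\phi_i,\psi_p)$. For an affine function on a triangle, the mean of its squared vertex values is at most four times the mean of its square. Applying this in both variables, and then using Lemma 11, gives

$$\mathbb E\sum_{i\ne j}(g(p_i,p_j)-M'_{ij})^2\le16n^2\|\mathscr G-\Pi_\rho\mathscr G\Pi_\rho\|_{\mathrm{HS}}^2\le Cn^2\rho .$$

The probability that some $\omega_i'$ touches $\partial\omega_i$ is at most $4n\rho/h$. Hence, with probability at least $1-Cn^2\rho^{1/2}$,

$$|g(p_i,p_j)-M'_{ij}|\le\rho^{1/4}\quad\text{and}\quad|p_i-p_j|_\infty\ge2\rho\qquad(i\ne j).$$

Fix such an outcome.

*Step 4: bounding the diagonal.* The values $g(p_i,p_i)$ can diverge as $\varsigma\to0$. We lower them while barely changing the other entries. Put

$$\lambda=8/\rho,\qquad\Lambda=\lambda+n\lambda^2/\rho\le72n\rho^{-3}.$$

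By the maximum principle, the set $\{g_{p_i}\ge\lambda\}$ is empty, or it is connected and contains $p_i$. The function $\min(g_{p_i},\lambda)$ has energy at most $\lambda$. On each grid line meeting that set, it drops from $\lambda$ to $0$ within $1/\varsigma$ edges, which costs energy at least $\lambda^2\varsigma/2$. The set thus meets at most $2/(\lambda\varsigma)$ lines in each direction. So it lies within $\ell^\infty$-distance $\rho/4$ of $p_i$.

Attach to each $p_i$ a pendant edge of resistance $2\Lambda$, and let $g_i$ be the Green's function with pole at its tip. For $i\ne j$, we still have $\langle g_i,g_j\rangle=g(p_i,p_j)$. Subdivide the edges at the points where the linear interpolant of some $g_i$ crosses the level $\lambda$ or $\Lambda$. This changes no value at an existing vertex. By the previous paragraph, the sets $\{g_i\ge\lambda\}$ are disjoint. Define

$$u_i=\min(g_i,\lambda),\qquad v_i=\min(g_i,\Lambda).$$

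These functions are superharmonic away from $o$ and send unit current into $o$. They are harmonic off the level sets $\{g_i=\lambda\}$ and $\{g_i=\Lambda\}$, respectively. Hence $\langle u_i,\cdot\rangle$ and $\langle v_i,\cdot\rangle$ are averages with respect to probability measures on those level sets. It follows that $\|v_i\|^2=\Lambda$ and

$$\langle v_i,v_j\rangle=\langle v_i,g_j\rangle=g(p_i,p_j)\qquad(i\ne j).$$

It also follows that the functions $v_k-u_k$ are mutually orthogonal, have squared norm $\Lambda-\lambda$, and are orthogonal to every $u_i$.

Contract each connected set $\{g_i\ge\Lambda\}$ to a vertex, and let $G$ be the Green's matrix on these $n$ vertices. It is a planar Green's matrix. Let $\mathcal H'$ be the space of functions that are constant on each contracted set, and let $P$ be the orthogonal projector onto it. Then $G_{ij}=\langle Pv_i,Pv_j\rangle$, so $G_{ii}\le\Lambda$.

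It remains to estimate $v_i-Pv_i$. Set

$$\zeta=\sum_k\frac{v_k-u_k}{\Lambda-\lambda},\qquad \tilde u_i=\max(u_i-\lambda\zeta,0).$$

The function $\tilde u_i$ vanishes on every contracted set, so it lies in $\mathcal H'$. It equals $u_i$ on $\{g_i=\lambda\}$, so $\langle u_i,\tilde u_i\rangle=\|u_i\|^2$. Moreover, $v_i-u_i\in\mathcal H'$, and taking a positive part does not increase energy. Therefore

$$\|v_i-Pv_i\|^2\le\|u_i-\tilde u_i\|^2=\|\tilde u_i\|^2-\|u_i\|^2\le\lambda^2\|\zeta\|^2=\frac{n\lambda^2}{\Lambda-\lambda}=\rho .$$

Thus $|G_{ij}-g(p_i,p_j)|\le\rho$ for $i\ne j$. Adding the errors of Steps 2 to 4 completes the proof. ∎

**C. Global error bound.** We can now choose the parameters.

*Proof of Theorem 1.* Take a dyadic $h$ with $\epsilon^4/2<h\le\epsilon^4$. With $\tau_0$ as in the proof of Theorem 2, set

$$n=h^{-2},\qquad\alpha=\lceil5+4\tau_0\rceil,\qquad\rho=n^{-4\alpha},\qquad\Lambda_0=72n\rho^{-3}.$$

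By Eq. 7 and Markov's inequality, $\|\mathscr F-\mathscr T(M)\|_{\mathrm{HS}}\le\epsilon/2$ except with probability $C\epsilon^2$.

The conclusion of Proposition 12 holds except with probability $Cn^{2-2\alpha}$. When it holds, apply Proposition 9 to $M/\Lambda_0$ and $G/\Lambda_0$ with $\delta=3n^{-\alpha}/\Lambda_0$. This shows that $M$ is $(K,t,\eta)$-peelable, where

$$t=\Theta(\log(1/\epsilon)),\qquad K=Ct^{14},\qquad\eta=6n^{2-\alpha}.$$

To form $Mx$, apply the forcing term $f=\sum_ix_i\phi_i$ and record the numbers $(\phi_i,u)$, where $u$ is the observed solution. The functions $\rho\phi_i$ are orthonormal, so the error in this product is at most $\epsilon^\gamma\rho^{-2}\|x\|_2$. This is at most $\eta\|x\|_2$ when the absolute constant $\gamma$ is large enough.

By Proposition 10, except with probability $e^{-K}$, Algorithm 1 uses $\mathcal O(K\log^2n)=\mathcal O(\log^{16}(1/\epsilon))$ pairs and returns $\tilde M$ with

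$$\|M-\tilde M\|_{\mathrm F}\le48n^{4+4\tau_0-\alpha}\le48/n\le\epsilon/2 .$$

Then $\tilde{\mathscr F}=\mathscr T(\tilde M)$ satisfies $\|\mathscr F-\tilde{\mathscr F}\|_{\mathrm{HS}}\le\epsilon$. For small $\epsilon$, the three failure probabilities sum to at most $\epsilon$. No parameter of the algorithm depends on $A$ or $\Omega$. ∎
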